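# The Asymptotic VC-Dimension of Inflated Polynomials of Large Degree and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the VC-dimension of inflated polynomials, including the leading constant, when the degree and the dimension are both large. An inflated polynomial is the Minkowski sum of a Euclidean ball and the graph of a polynomial. For degree at most $p$ in $d$ variables, the VC-dimension is

$$(1+o(1))\;d\binom{d+p}{p}\log_2 p\qquad\text{as }\min(d,p)\to\infty,$$

with no condition on the relative growth of $d$ and $p$. The formula holds whether the radius is free or is a fixed positive number. It also holds for polynomial sublevel sets inflated by a unit ball.

# Chapter 1. Introduction

A polynomial of degree at most $p$ in $d$ variables has $N=\binom{d+p}{p}$ coefficients, and its sublevel sets form a class of VC-dimension $N$. In this sense each coefficient carries one bit. We ask how many bits a coefficient carries when a point is classified by its distance to the graph.

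Watkins [15], answering a question of Phillips, bounded the VC-dimension of these inflated polynomials between $N$ and $O(dp^{O(d)})$; see also [16]. General results on quantified formulas improve the upper bound to $O(dN\log p)$, with an unspecified constant [12]. We know of no published improvement of the lower bound.

We show that each coefficient carries $(1+o(1))\,d\log_2p$ bits as $\min(d,p)\to\infty$. Most of the work is in the lower bound, which cannot afford to lose a constant factor anywhere. It must use almost every coefficient, and it must recover from each one almost as many bits as the upper bound permits.

Chapter 2 collects definitions, quoted results and earlier work. Chapter 3 contains the main theorem and its proof. Chapter 4 gives two consequences.

# Chapter 2. Background, Definitions, and Prior Work

## 2.1 Definitions

We write $\log$ for $\log_2$ and $\|\cdot\|$ for the Euclidean norm. For a vector $\alpha$ of nonnegative integers, $|\alpha|$ is the sum of its entries. We put

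$$[n]=\{0,\dots,n-1\},\qquad \omega_n(t)=\prod_{i\in[n]}(t-i),\qquad N=\binom{d+p}{p},\qquad \mu=\min(d,p).$$

**Definition 1 (VC-dimension).** A family of sets, called ranges, *shatters* a finite set $W$ if every subset of $W$ is the intersection of $W$ with a range. Its *VC-dimension* is the supremum of the sizes of the shattered sets.

**Definition 2 (Inflated polynomial).** For a real polynomial $P$ in $d$ variables and $r\ge0$, let

$$P_r=\{w\in\mathbb R^{d+1}:\ \|w-(x,P(x))\|\le r\text{ for some }x\in\mathbb R^d\}.$$

Let $V(d,p)$ be the VC-dimension of $\{P_r:\deg P\le p,\ r\ge0\}$. Let $V_1(d,p)$ be that of the subfamily with $r=1$.

By scaling, every fixed positive radius gives the same value $V_1(d,p)$.

## 2.2 Sample Complexity

To $(\varepsilon,\delta)$-learn a class is to output, with probability at least $1-\delta$, a member whose error is within $\varepsilon$ of the best in the class. This is required for every distribution of labeled examples.

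**Theorem 1 (Sample complexity [2, Chapters 4 and 5]).** For a class of finite VC-dimension $v\ge1$ satisfying the usual measurability conditions, and for $0<\varepsilon,\delta<1/64$, the optimal sample size is $\Theta\big((v+\ln(1/\delta))/\varepsilon^2\big)$.

## 2.3 Interpolation

The lower bound in [15] interpolates values. We will also interpolate gradients.

**Theorem 2 (Alexander–Hirschowitz [1]; see also [5]).** Let $g\ge1$, $s\ge5$, and

$$n_s=\left\lfloor\frac1{g+1}\binom{g+s}{g}\right\rfloor.$$

For all $(\beta_1,\dots,\beta_{n_s})$ in a nonempty Zariski-open subset of $(\mathbb R^g)^{n_s}$, a polynomial of degree at most $s$ can be given arbitrary values and gradients at $\beta_1,\dots,\beta_{n_s}$.

The theorem is usually stated over $\mathbb C$. The real form follows because it asserts that a minor with integer coefficients does not vanish identically.

## 2.4 Methods of Bounding VC-Dimension

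### 2.4.1 Counting components

**Theorem 3 (Warren [14, Theorem 2]).** Take $m\ge\ell$ real polynomials in $\ell$ variables, each of degree at most $\Delta$, where $\Delta\ge1$. The set on which none vanishes has at most $2(4e\Delta m/\ell)^\ell$ connected components.

Goldberg and Jerrum [9] derived VC-dimension bounds from Warren's work. Filmus et al. [8] combine this approach with quantifier elimination for classifiers enlarged by neighborhoods, and obtain a bound quadratic in the number of parameters. Nguyen and Nguyen [12] count connected cells and obtain a bound linear in the number of parameters, which gives $V(d,p)=O(dN\log p)$ for $p\ge2$.

Our upper bound follows the same plan. To find the constant, we carry out the elimination explicitly, using the critical point method of [4].

### 2.4.2 Bit extraction and unions

Bit extraction stores many bits in one real parameter and lets the input select one of them [9, 3]. Le, Nguyen and Nguyen [11] implement it by polynomial minimization, with a penalty that holds the variables near a grid of digits. Their objective is designed for the purpose and takes the stored numbers as separate parameters. We borrow the digits and the penalty, but must fit storage, selection and decoding into the same $d$ variables and the same degree $p$.

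A second source of logarithmic factors is the system of dyadic rectangles of Pach and Tardos [13], developed in [10]. Csikós, Kupavskii and Mustafa [6] used it to show that unions of $n$ half-spaces in dimension $d\ge4$ have VC-dimension $\Omega(dn\log n)$. An earlier bound for abstract unions is in [7]. Lemma 2 below adapts this pattern of rectangles to a large base, where almost no information is lost.

# Chapter 3. Main Results

## 3.1 Problem Statement

**Problem 1.** Find an asymptotic formula for $V(d,p)$ as $d$ and $p$ grow.

**Theorem 4 (Main theorem).** There are absolute constants $C$ and $\mu_0$ such that, whenever $\mu=\min(d,p)\ge\mu_0$,

$$\Big(1-C\,\frac{\log\log\mu}{\log\mu}\Big)\,dN\log p\ \le\ V_1(d,p)\ \le\ V(d,p)\ \le\ \Big(1+\frac{C}{\log\mu}\Big)\,dN\log p .$$

## 3.2 Our Approach

For the upper bound, we show that the label of a point can change only across a hypersurface of degree about $(2p)^d$ in parameter space.

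For the lower bound, we choose about $N/g$ points of $\mathbb R^d$, called addresses, where $1\ll g\ll d$. At each address we store $g$ integers as partial derivatives of a polynomial. This uses almost all of the coefficients.

Each integer is read in two ways. Its low part is read by bit extraction, with almost $d$ digits in a base $h$ of order $\mu/\log\mu$. Its high part is read by tests that examine many addresses at once, and yields about $\log N$ bits. The two parts together give

$$d\log h+\log N\ \ge\ d\log\big(h(1+p/d)\big)\ =\ (1-o(1))\,d\log p$$

bits, whatever the relative size of $d$ and $p$.

## 3.3 Proof of the Upper Bound

**Theorem 5.** Let $d,p\ge1$. Let $\mathcal L$ be a linear space of dimension $\ell-1$ consisting of polynomials of degree at most $p$ in $d$ variables. The ranges $P_r$ with $P\in\mathcal L$ and $r\ge0$ have VC-dimension at most

$$\ell\,\big(d\log(2p+1)+O(\log(2dp))\big).$$

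*Proof.* Let $u\in\mathbb R^\ell$ list the coordinates of $P$ in $\mathcal L$ and a number $\rho$, which stands for $r^2$. For $w=(a,b)\in\mathbb R^d\times\mathbb R$, put

$$D_w(u,x)=\|x-a\|^2+(P(x)-b)^2-\rho .$$

Then $w\in P_r$ if and only if $\min_xD_w(u,x)\le0$.

Suppose that a set $W$ of size $m\ge\ell$ is shattered, and choose parameters $u_S$ for each $S\subseteq W$. After a slight increase of $\rho$, the minimum is negative for $w\in S$ and positive for $w\in W\setminus S$. For small $\eta>0$, these finitely many signs are unchanged if we replace $D_w$ by

$$E_w(u,x)=D_w(u,x)+\eta\sum_{i=1}^d x_i^{2p+2}.$$

The function $f_w(u)=\min_xE_w(u,x)$ is continuous, because the minimizers stay bounded when $u$ does.

At a minimizer,

$$x_i^{2p+1}=-\frac{\partial D_w/\partial x_i}{(2p+2)\eta}\qquad(1\le i\le d).$$

Replacing the left side by the right side lowers the degree in $x$ and does not raise the total degree in $(u,x)$. By repeated replacement, we rewrite each $x^\gamma E_w$ with $\gamma\in[2p+1]^d$ as a linear combination of the monomials $x^{\gamma'}$ with $\gamma'\in[2p+1]^d$.

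The coefficients form a square matrix $A_w(u)$ of order $(2p+1)^d$. Its entries are polynomials in $u$ of degree at most $2pd+2p+2\le6dp$. At a minimizer, the nonzero vector $(x^\gamma)_\gamma$ is an eigenvector of $A_w(u)$ with eigenvalue $f_w(u)$.

Choose a real $\tau$ that is not an eigenvalue of any $A_w(u_S)$ and satisfies $|\tau|<|f_w(u_S)|$ for all $w$ and $S$. The $m$ polynomials $\det(A_w(u)-\tau I)$ have degree at most

$$\Delta=6dp\,(2p+1)^d,$$

and none vanishes at any $u_S$. On a connected set where none vanishes, every $f_w-\tau$ has constant sign. The points $u_S$ therefore lie in distinct components, and Theorem 3 gives $2^m\le2(4e\Delta m/\ell)^\ell$.

With $t=m/\ell$, this implies $t\le\log(8e\Delta)+\log t$. Hence $t\le\log\Delta+\log\log\Delta+O(1)$, which is the claimed bound. ∎

## 3.4 Lower Bound with Interpolation

From now on $\mu$ exceeds a sufficiently large absolute constant. Set $\lambda=\ln\mu$ and

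$$g=\Big\lfloor\frac d\lambda\Big\rfloor,\qquad h=\Big\lfloor\frac{\mu}{16\lambda}\Big\rfloor,\qquad k=\Big\lceil3\lambda\Big(1+\frac pd\Big)\Big\rceil,$$

$$q=2g+h+5,\qquad R=d-g-q-5,\qquad B=\lfloor R\log h\rfloor .$$

Then $2\le h\le g$ and $1\le R=d-O(g)$. Since $1+p/d\le2p/\mu$, we have $k\le8\lambda p/\mu$. Consequently

$$2hk\le p\qquad\text{and}\qquad 4k\le p.\tag{1}$$

### 3.4.1 Storing bits in a set of integer vectors

We first show that a permutation of $[h]$ can store almost $h\log h$ arbitrary bits, each of which can be read from a single value of the permutation. Put

$$h'=h-\Big\lceil\frac h{\ln h}\Big\rceil,\qquad b=\Big\lfloor\log\frac{h}{4\ln^2h}\Big\rfloor .$$

**Lemma 1.** There is a map $f:[h']\times[h]\to\{0,1\}^b$ with the following property. For any strings $c_a\in\{0,1\}^b$, $a\in[h']$, some permutation $\sigma$ of $[h]$ satisfies $f(a,\sigma(a))=c_a$ for all $a\in[h']$.

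*Proof.* Fill the table $f$ independently and uniformly at random. Suppose the property fails. By Hall's marriage theorem, there are $j\ge1$ rows, a string for each of them, and $j-1$ columns, such that none of these rows contains its string outside these columns.

For a given $j$ there are at most $h^{3j}$ such choices. Each has probability at most

$$(1-2^{-b})^{j(h-h')}\le\exp\big(-j2^{-b}h/\ln h\big)\le h^{-4j}.$$

The failure probability is thus at most $\sum_{j\ge1}h^{-j}<1$. ∎

**Definition 3 (Probe).** A *probe* is a set

$$\Pi=\{\theta\in\mathbb Z^g:\ \theta_i\in I,\ \ \theta_{i'}\in J+\kappa E\}.$$

Here $i$ and $i'$ are indices, possibly equal, $I$ and $J$ are nonempty finite intervals of integers, and $\kappa$ is an integer. The set $E$ is either $[h^R]$ or a subset of $[h]$.

**Lemma 2.** Let $L\ge0$ be an integer and let $n$ be a positive multiple of $h^L$. There is a list of at least

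$$(g-1)\,n\,\Big(B+L\,\frac{h'b}{h}\Big)$$

probes with the following property. For every sublist, there are $n$ vectors in $\mathbb Z^g$ such that a listed probe contains one of them if and only if it belongs to the sublist.

*Proof.* We describe the probes, which do not depend on the sublist, along with the vectors, which do. The vectors are indexed by $o\in[n]$ and have coordinates

$$\theta_i(o)=2^B\pi_i(o)+\rho_i(o)\qquad(1\le i\le g).$$

Each $\pi_i$ will be a permutation of $[n]$, and $\rho_i(o)\in[2^B]$.

*High parts.* Let $\pi_1$ be the identity. Given $\pi_i$, we construct $\pi_{i+1}$ one digit at a time. Write

$$\pi_i(o)=\sum_{t=0}^Lu_th^{L-t},\qquad \pi_{i+1}(o)=\sum_{t=0}^Lv_th^{L-t},$$

where $u_0,v_0\in[n/h^L]$ and the other digits lie in $[h]$. Set $v_0=u_0$. After stage $t$ we require that

$$o\longmapsto(u_0,\dots,u_{L-t};\,v_1,\dots,v_t)\quad\text{is a bijection onto }[n/h^L]\times[h]^L.\tag{2}$$

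This holds for $t=0$.

At stage $t\in\{1,\dots,L\}$, fix a value of $(u_0,\dots,u_{L-t};v_1,\dots,v_{t-1})$. There are $n/h$ such values. By (2) for $t-1$, exactly $h$ indices $o$ have the fixed value, one for each value of $u_{L-t+1}$. For these indices we set $v_t=\sigma(u_{L-t+1})$, where $\sigma$ is a permutation of $[h]$. Every choice of these permutations preserves (2).

To the fixed value we attach $h'b$ probes, one for each $a\in[h']$ and each of the $b$ bit positions $l$. The probe requires that

- the leading digits of $\lfloor\theta_i/2^B\rfloor$ are $u_0,\dots,u_{L-t},a$; and
- the leading digits of $\lfloor\theta_{i+1}/2^B\rfloor$ are $u_0,v_1,\dots,v_{t-1},z$, for some $z\in[h]$ such that bit $l$ of $f(a,z)$ is $1$.

This has the form of Definition 3, with $\kappa=2^Bh^{L-t}$. By (2) for $t-1$, exactly one of our vectors has all the prescribed digits other than $z$. So the probe contains one of the vectors if and only if bit $l$ of $f(a,\sigma(a))$ is $1$.

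Lemma 1 supplies a $\sigma$ that gives all $h'b$ probes their desired outcomes. After stage $L$, statement (2) says that $\pi_{i+1}$ is a permutation. In total, this part handles $(g-1)L(n/h)h'b$ probes.

*Low parts.* For $1\le i\le g$, $y\in[n]$ and $t\in[B]$, take the probe

$$\theta_i\in2^By+[2^B],\qquad \theta_i\in\big(2^By+2^t+[2^t]\big)+2^{t+1}[h^R].$$

Only the vector with $\pi_i(o)=y$ meets the first condition. Since $2^B\le h^R$, it meets the second exactly when the coefficient of $2^t$ in the binary expansion of $\rho_i(o)$ is $1$. These bits are free, and they do not affect the earlier probes. This gives another $gnB$ probes. ∎

### 3.4.2 Addresses

Write points of $\mathbb R^d$ as $x=(X,\xi)$, with $X\in\mathbb R^g$ and $\xi\in\mathbb R^{d-g}$. Fix points $\beta_1,\beta_2,\dots\in\mathbb R^g$ whose initial segments satisfy Theorem 2 for all integers $5\le s\le p/4$. This is possible because finitely many nonempty Zariski-open conditions are imposed.

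**Definition 4 (Address).** For $\alpha\in[k]^{d-g}$ put $s(\alpha)=p-|\alpha|$. Call $\alpha$ *good* if $5\le s(\alpha)\le p/4$. An *address* is a point $(\beta_j,\alpha)$ with $\alpha$ good and $1\le j\le n_{s(\alpha)}$. Let $\mathcal A$ be the set of addresses.

**Lemma 3.** A polynomial $Q(X,\xi)$ of degree at most $p$ can be given arbitrary values and arbitrary partial gradients $\nabla_XQ$ at all addresses simultaneously.

*Proof.* Take

$$Q=\sum_{\alpha\text{ good}}Q_\alpha(X)\prod_i\binom{\xi_i}{\alpha_i},\qquad\deg Q_\alpha\le s(\alpha).$$

The product equals $1$ at $\xi=\alpha$. It vanishes at every other good $\gamma$ with $|\gamma|\le|\alpha|$. Choose the $Q_\alpha$ in order of nondecreasing $|\alpha|$. Theorem 2 lets $Q_\alpha$ correct the data at the addresses $(\beta_j,\alpha)$, and the data set earlier are undisturbed. ∎

**Lemma 4.** $|\mathcal A|\ge\big(1-O(1/\lambda)\big)\,N/(g+1)$.

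*Proof.* Choose $(\gamma_0,\dots,\gamma_d)$ uniformly among the $N$ vectors of nonnegative integers with sum $p$. Put $\alpha=(\gamma_{g+1},\dots,\gamma_d)$ and $s=p-|\alpha|$. There are three ways for $\alpha$ to fail to be good.

First, $s$ may exceed $p/4$. By symmetry, $\mathbb E s=(g+1)p/(d+1)\le2p/\lambda$. Markov's inequality gives $\Pr[s>p/4]\le8/\lambda$.

Second, $s$ may be at most $4$. View $\gamma$ as a random arrangement of $p$ stars and $d$ bars. Then $s\le4$ means that at least $g+1$ bars precede the fifth star. The expected number of such bars is $5d/(p+1)$, so $\Pr[s\le4]\le5\lambda/p$.

Third, an entry of $\alpha$ may be at least $k$. This has probability at most

$$d\,\binom{d+p-k}{d}\Big/N\ \le\ d\Big(\frac p{d+p}\Big)^k .$$

If $d\le p^2$, then $d\le\mu^2$ and the right side is at most $de^{-3\lambda}\le1/\mu$. If $d>p^2$, it is at most $d^{1-k/2}\le1/\mu$.

A given $\alpha$ arises from $\binom{g+s(\alpha)}{g}$ vectors $\gamma$. Therefore

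$$\sum_{\alpha\text{ good}}\binom{g+s(\alpha)}{g}\ge\big(1-O(1/\lambda)\big)N.$$

For $s\ge5$ we have $\binom{g+s}{g}/(g+1)\ge g/2$. Rounding down in the definition of $n_s$ thus loses a fraction at most $2/g=O(1/\lambda)$. ∎

### 3.4.3 Turning probes into points

We next build one polynomial that recognizes every probe. For $\zeta=(t_1,\dots,t_4,z_0,\dots,z_R)\in\mathbb R^{R+5}$, let

$$F_0(\zeta)=(t_1^2+t_3^2-1)^2+(t_2^2+t_4^2-1)^2+\sum_{l=0}^R\omega_h(z_l)^2,\qquad Z=\sum_{l=1}^Rh^{l-1}z_l .$$

The zero set $\Omega$ of $F_0$ is compact. On $\Omega$, the tuple $(t_1,t_2,z_0,Z)$ takes exactly the values in $[-1,1]^2\times[h]\times[h^R]$.

Let $c\in\mathbb R^{q-1}$ list the $g+1$ coefficients of an affine function $\phi(\theta)$, the $g+3$ coefficients of an affine function $\psi(\theta,z_0,Z)$, and the $h$ coefficients of a univariate polynomial $\chi$ of degree less than $h$. Define

$$G(\theta,c,\zeta)=\big(\phi(\theta)-t_1\big)^2+\big(\psi(\theta,z_0,Z)-t_2\big)^2+\chi(z_0)^2 .$$

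**Lemma 5.** For every probe $\Pi$ there is a vector $c_\Pi$ such that a point $\theta\in\mathbb Z^g$ lies in $\Pi$ if and only if $G(\theta,c_\Pi,\zeta)=0$ for some $\zeta\in\Omega$.

*Proof.* For an integer interval $I$ with midpoint $m_I$ and cardinality $|I|$, put $e_I(y)=2(y-m_I)/|I|$. An integer $y$ lies in $I$ exactly when $|e_I(y)|\le1$.

Take $\phi=e_I(\theta_i)$. If $E=[h^R]$, take $\psi=e_J(\theta_{i'}-\kappa Z)$ and $\chi=0$. If $E\subseteq[h]$, take $\psi=e_J(\theta_{i'}-\kappa z_0)$, and let $\chi$ equal $0$ on $E$ and $1$ on $[h]\setminus E$. ∎

Split $\xi=(\xi',\xi'')$ with $\xi'\in\mathbb R^q$ and $\xi''\in\mathbb R^{R+5}$. Split $\alpha=(\alpha',\alpha'')$ in the same way.

**Definition 5 (Group and test).** Two addresses $(\beta_j,\alpha)$ belong to the same *group* if they have the same triple $(j,\alpha',|\alpha|)$. A *test* is a pair $\tau=(\Gamma,\Pi)$ of a group and a probe. An assignment $\Theta:\mathcal A\to\mathbb Z^g$ *passes* $\tau$ if $\Theta(o)\in\Pi$ for some $o\in\Gamma$.

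**Lemma 6.** Fix finitely many tests and finitely many assignments. There are points $a_\tau\in\mathbb R^d$, one for each test, such that every one of the assignments $\Theta$ has a polynomial $P$ of degree at most $p$ with the following properties.

1. If $\Theta$ passes $\tau$, then $|P(x)|\le\frac12$ for some $x$ with $\|x-a_\tau\|\le\frac12$.
2. If $\Theta$ fails $\tau$, then $P(x)>1$ whenever $\|x-a_\tau\|\le1$.

In particular, $(a_\tau,0)\in P_1$ if and only if $\Theta$ passes $\tau$.

*Proof.* We use a small parameter $\varepsilon>0$. In this proof only, implied constants may depend on all the fixed data, but not on $\varepsilon$.

*The polynomials.* By Theorem 2, there is a polynomial map $T:\mathbb R^g\to\mathbb R^g$ of degree at most $p/4$ that has value $0$ and derivative the identity at every $\beta_j$ occurring in an address. Define the following polynomial functions of $x=(X,\xi',\xi'')$, with $\omega_k$ applied to each coordinate:

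$$\theta=\varepsilon^{-1}T(X),\qquad (c_0,c)=\varepsilon^{-2}\omega_k(\xi'),\qquad \zeta=\varepsilon^{-2}\omega_k(\xi'').$$

Here $c_0\in\mathbb R$ and $c\in\mathbb R^{q-1}$. Each $\xi_i$ now serves two purposes. Its nearest integer is part of an address, and its small offset from that integer supplies one of the variables $c_0,c,\zeta$.

Given $\Theta$, Lemma 3 provides $Q_0$ and $Q_1$ of degree at most $p$, independent of $\varepsilon$, such that at every address $o$,

$$Q_0(o)=\|\Theta(o)\|^2,\qquad Q_1(o)=0,\qquad\nabla_XQ_1(o)=-2\Theta(o).$$

Put $F(x)=F_0(\zeta)$ and

$$H(x)=\|\theta\|^2+\varepsilon^{-1}Q_1(x)+Q_0(x)+G(\theta,c,\zeta)+\varepsilon^{-3/2}\Big(\sum_i\xi_i-c_0\Big)^2 .$$

As a polynomial in $x$, the term $G$ has degree at most $\max\{2(k+p/4),4k,2hk\}$. The polynomial $F$ has degree at most $\max\{4k,2hk\}$. By (1), both $F$ and $H$ have degree at most $p$.

*The points.* The roots of $\omega_k$ are simple, which gives two facts for small $\varepsilon$. If $\omega_k(t)=O(\varepsilon^2)$, then $t$ is within $O(\varepsilon^2)$ of $[k]$. Conversely, for bounded $y$, the equation $\omega_k(t)=\varepsilon^2y$ has a solution within $O(\varepsilon^2)$ of each element of $[k]$.

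Let $\tau=(\Gamma,\Pi)$, and let $(j,\alpha',\sigma)$ be the triple of $\Gamma$. Choose $\xi'_\tau=\alpha'+O(\varepsilon^2)$ with

$$\omega_k(\xi'_\tau)=\varepsilon^2(\sigma,c_\Pi),$$

and put $x_\tau=(\beta_j,\xi'_\tau,0)$. Let $U=2\big(\max\|\Theta(o)\|+k\sqrt d\big)$, where the maximum is over all addresses and all the given assignments. Define

$$\Lambda(X,\xi',\xi'')=\Big(\frac X{\varepsilon U},\ \frac{\xi'}{\varepsilon^3},\ \frac{\xi''}U\Big),\qquad a_\tau=\Lambda x_\tau,\qquad K_\tau=\{x:\|\Lambda x-a_\tau\|\le1\}.$$

These objects are the same for all the given assignments.

*The value of $H$ on the zeros of $F$.* Let $x\in K_\tau$ and $F(x)=0$. Then

$$X=\beta_j+\varepsilon\vartheta\ \text{ with }\|\vartheta\|\le U,\qquad(c_0,c)=(\sigma,c_\Pi)+O(\varepsilon),\qquad\zeta\in\Omega .$$

It follows that $\theta=\vartheta+O(\varepsilon)$. Also $\xi=\gamma+O(\varepsilon^2)$ for some $\gamma\in[k]^{d-g}$ with $\gamma'=\alpha'$.

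If $|\gamma|\ne\sigma$, then the last term of $H$ is at least $\frac14\varepsilon^{-3/2}$, while the other terms are $O(\varepsilon^{-1})$. So $H(x)\to+\infty$ as $\varepsilon\to0$, uniformly over such $x$.

If $|\gamma|=\sigma$, then $\gamma$ is good and $o=(\beta_j,\gamma)$ is an address in $\Gamma$. Taylor expansion at $o$ gives $\varepsilon^{-1}Q_1(x)=-2\Theta(o)\cdot\vartheta+O(\varepsilon)$. The last term of $H$ is $O(\varepsilon^{1/2})$. Hence, uniformly over such $x$,

$$H(x)=\|\vartheta-\Theta(o)\|^2+G(\vartheta,c_\Pi,\zeta)+O(\varepsilon^{1/2}).\tag{3}$$

*Failed tests.* Suppose $\Theta$ fails $\tau$. By Lemma 5, for each $o\in\Gamma$ the sum of the first two terms of (3) is positive on the compact set $\{\|\vartheta\|\le U\}\times\Omega$. There are finitely many triples $(\Theta,\tau,o)$, so these sums have a common lower bound $2\delta>0$ independent of $\varepsilon$. For small $\varepsilon$ we conclude that

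$$H>\delta\quad\text{on }K_\tau\cap\{F=0\}.\tag{4}$$

*Passed tests.* Suppose $\Theta(o)\in\Pi$ for some $o=(\beta_j,\alpha)\in\Gamma$. By Lemma 5, choose $\zeta^*\in\Omega$ with $G(\Theta(o),c_\Pi,\zeta^*)=0$. Choose $\xi''=\alpha''+O(\varepsilon^2)$ with $\omega_k(\xi'')=\varepsilon^2\zeta^*$, and put

$$x^*=(\beta_j+\varepsilon\Theta(o),\ \xi'_\tau,\ \xi'').$$

Then $F(x^*)=0$, and the choice of $U$ gives $\|\Lambda x^*-a_\tau\|\le\frac12$. By (3), $|H(x^*)|\le\delta/2$ for small $\varepsilon$.

*The final polynomial.* Fix an $\varepsilon$ small enough for all the given tests and assignments. For a failed test, (4) shows that $F$ is positive on the compact set $\{x\in K_\tau:H(x)\le\delta\}$. Also $F\ge0$ everywhere. So for large $M$ we have $H+MF>\delta$ on $K_\tau$ for every failed test. Adding $MF$ does not change the value at any $x^*$. Thus

$$P=\delta^{-1}(H+MF)\circ\Lambda^{-1}$$

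has both required properties. ∎

## 3.5 Tight VC-Dimension Bound

*Proof of Theorem 4.* Theorem 5 with $\ell=N+1$ gives the upper bound, and $V_1\le V$ is immediate.

For the lower bound, we first count the groups. There are at most $p^g$ choices of $j$, at most $p^q$ choices of $\alpha'$, and at most $p$ choices of $|\alpha|$. So there are at most $p^\nu$ groups, where $\nu=g+q+1=O(g)$.

Let $L$ be the largest nonnegative integer with $h^L\le|\mathcal A|\,p^{-\nu-1}$, and let $L=0$ if there is none. Round the size of each group $\Gamma$ down to a multiple $n_\Gamma$ of $h^L$. Nothing is lost if $L=0$. Otherwise at most $p^\nu h^L\le|\mathcal A|/p$ addresses are lost. Hence

$$\sum_\Gamma n_\Gamma\ge(1-1/p)\,|\mathcal A| .$$

For each group with $n_\Gamma>0$, pair $\Gamma$ with the probes that Lemma 2 gives for $n=n_\Gamma$. Every subset of the resulting tests is exactly the set passed by some assignment. To obtain it, place the vectors from Lemma 2 at $n_\Gamma$ addresses of each such group, and repeat one of these vectors at the remaining addresses of the group. Groups without tests receive the zero vector.

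Apply Lemma 6 with one such assignment for each subset. The points $(a_\tau,0)$ receive every labeling, so they are distinct and are shattered by ranges of radius $1$. Therefore

$$V_1(d,p)\ge(g-1)(1-1/p)\,|\mathcal A|\,\Big(B+L\,\frac{h'b}h\Big).$$

The definitions of $h'$ and $b$ give $h'b/h\ge\big(1-O(\log\lambda/\lambda)\big)\log h$. With Lemma 4, this yields

$$V_1(d,p)\ge\Big(1-O\Big(\frac{\log\lambda}\lambda\Big)\Big)\,N\,(B+L\log h).\tag{5}$$

It remains to estimate the last factor. In both cases of the definition of $L$ we have $h^{L+1}>|\mathcal A|\,p^{-\nu-1}$. We also have $h\le p$, $|\mathcal A|\ge N/(2g+2)$ and $N\ge(1+p/d)^d$. Thus

$$L\log h\ge d\log(1+p/d)-O(g\log p).$$

Since $R=d-O(g)$,

$$B\ge d\log h-O(g\log p).$$

Finally, $\mu(1+p/d)\ge p$, so $h(1+p/d)\ge p/(32\lambda)$. Adding the two estimates and using $g\le d/\lambda$ and $\log p\ge\lambda$, we obtain

$$B+L\log h\ \ge\ d\log p-d\log(32\lambda)-O(g\log p)\ \ge\ \Big(1-O\Big(\frac{\log\lambda}{\lambda}\Big)\Big)\,d\log p .$$

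Substituting this into (5) completes the proof. ∎

**Remark.** The stated bound $O(dp^{O(d)})$ of [15, Theorem 8] is consistent with Theorem 4. Its proof, however, ends with the stronger estimate $O(dp^d)$, and that estimate is false. For every sufficiently large fixed $d$, Theorem 4 shows that $V(d,p)$ has order $p^d\log p$ as $p\to\infty$. The circuit bound is applied there with the number of variables in place of the number of coefficients.

# Chapter 4. Applications

## 4.1 Inflated Polynomial Classification

Suppose that $\min(d,p)$ exceeds a suitable absolute constant and that $0<\varepsilon,\delta<1/64$. By Theorems 1 and 4, the optimal sample size for $(\varepsilon,\delta)$-learning inflated polynomials is

$$\Theta\!\left(\frac{d\binom{d+p}{p}\log p+\ln(1/\delta)}{\varepsilon^2}\right),$$

with absolute constants. The order is the same when a positive radius is fixed in advance.

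## 4.2 Inflated Sublevel Sets

In strategic classification [8], an input is accepted if some nearby point is accepted. For polynomial classifiers and Euclidean neighborhoods, the ranges are

$$S_P=\{a\in\mathbb R^d:\ P(x)\le0\text{ for some }x\text{ with }\|x-a\|\le1\}.$$

**Theorem 6.** As $\min(d,p)\to\infty$, the family $\{S_P:\deg P\le p\}$ has VC-dimension $(1+o(1))\,dN\log p$.

*Proof.* In Lemma 6, $a_\tau\in S_{P-1}$ if and only if $\Theta$ passes $\tau$. So the lower bound of Section 3.5 applies unchanged.

For the upper bound, fix a finite set $W\subset\mathbb R^d$ and a polynomial $P$. Choose $r>1$ so that $P>0$ on the closed ball of radius $r$ around each point of $W\setminus S_P$. Put

$$\widetilde P(x,t)=M\big(P(x)+M't^2\big),\qquad M,M'>0.$$

If $M'$ is large, then $\widetilde P$ has a zero within distance $r$ of $(a,0)$ for each $a\in W\cap S_P$. If $M$ is large, then $\widetilde P>r$ within distance $r$ of $(a,0)$ for each $a\in W\setminus S_P$. Hence, for $a\in W$, we have $(a,0,0)\in\widetilde P_r$ exactly when $a\in S_P$.

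The polynomials $\widetilde P$ have $d+1$ variables and lie in a fixed linear space of dimension $N+1$. By Theorem 5, a shattered set has size at most

$$(N+2)\big((d+1)\log(2p+1)+O(\log(2dp))\big)=(1+o(1))\,dN\log p.\qquad∎$$

# Chapter 5. Conclusion

When $d$ and $p$ both tend to infinity, inflation by a Euclidean ball raises the capacity of a polynomial from one bit per coefficient to $(1+o(1))\,d\log_2p$ bits. The upper bound of Theorem 5 holds for all $d,p\ge1$. Our lower bound requires both parameters to be large, and we do not determine the exact leading constant when one of them stays fixed.

# References

1. J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4 (1995), 201–222.
2. M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
3. P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10 (1998), 2159–2173.
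4. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Second edition, Springer, 2006.
5. M. C. Brambilla and G. Ottaviani. On the Alexander–Hirschowitz theorem. *J. Pure Appl. Algebra* 212 (2008), 1229–1251.
6. M. Csikós, A. Kupavskii and N. H. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924.
7. D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Inform. Process. Lett.* 101 (2007), 181–184.
8. Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld and A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426.
9. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18 (1995), 131–148.
10. A. Kupavskii, N. H. Mustafa and J. Pach. New lower bounds for $\varepsilon$-nets. *Symposium on Computational Geometry*, 2016.
11. T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.
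12. A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.
13. J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26 (2013), 645–658.
14. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968), 167–178.
15. A. Watkins. *Using Existential Theory of the Reals to Bound VC-Dimension.* Senior thesis, University of Utah, report UUCS-20-008, 2020.
16. A. Watkins and J. M. Phillips. Using existential theory of the reals to bound VC dimension. *Canadian Conference on Computational Geometry*, 2022.
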